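\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ABAf}{\mathrm{ABA}^{\mathtt f}}
\newcommand{\ABAd}{\mathrm{ABA}^{\mathtt d}}
\newcommand{\ABAr}{\mathrm{ABA}^{\mathtt r}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\s}[1]{\mathsf{#1}}

\title{The Cost of Removing Priorities from\\ Flat Assumption-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives unconditional bounds on the size of translations that remove totally ordered priorities from finite flat assumption-based frameworks. Under direct defeat, reducing a framework of size $N$ from $k\le N/\log N$ priority levels to a flat framework with $\ell\le k$ levels takes size $\Theta(Nk/\ell)$ in the worst case. The lower bound allows arbitrary new assumptions. It applies if the translation preserves the inclusion order of the complete extensions up to isomorphism. It also applies if the translation preserves the grounded or the preferred extensions one-to-one, and continues to do so when original assumptions are made self-attacking. In contrast, one derivable assumption suffices to remove all priorities in size $O(N)$, and for stable semantics a flat target of size $O(N\log(k+1))$ suffices. For reverse defeat, preserving the order of the complete extensions in a flat target can require size $2^{N^{\Omega(1)}}$, even with two levels and under contraposition.
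\end{abstract}

\section{Introduction}
This paper asks how much space is saved by using priorities in assumption-based argumentation (ABA) \cite{BDKT}. Heyninck, Pardo and Stra{\ss}er \cite{HPS} compare three systems. In $\ABAf$ every attack succeeds. In $\ABAd$ an attack fails when it relies on an assumption weaker than its target. In $\ABAr$, which is modelled on $\mathrm{ABA}^+$ \cite{CT}, such an attack is turned around. They translate flat, totally ordered $\ABAd$ frameworks into flat $\ABAf$ frameworks by labelling sentences with values. With $k$ values, a rule with $n$ antecedents is replaced by $(k+1)^n$ rules. They observe that priorities may therefore still be useful for succinctness, but give no bound.

It is easy to economize so that each rule is copied only $k$ times. Our main result is that, up to a constant factor, this is the end of the improvement. For every $k\le N/\log N$ there are frameworks of size $O(N)$ with $k$ values for which every flat translation without priorities has size $\Omega(kN)$, provided it is faithful for complete, grounded or preferred semantics in the sense of Def.~\ref{def:faithful}. The translation of \cite{HPS} is faithful for all three. A competing translation may introduce any sentences, rules and assumptions, and may take any time to compute. For complete semantics, it need only have an isomorphic partial order of extensions. No complexity-theoretic hypothesis is used. The hard frameworks are obtained by counting.

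The bound depends on both flatness and the semantics. It drops to $O(N)$ if a single assumption of the target may be derived, and to $O(N\log(k+1))$ for stable semantics. Finally, we consider reverse defeat. Under contraposition, $\ABAd$ and $\ABAr$ are closely related but can have different complete extensions \cite[Sec.~3.2]{HPS}. We show that repairing this difference within flat $\ABAd$ can require size $2^{N^{\Omega(1)}}$.

\textbf{Outline of the paper:} Section~\ref{sec:aba} fixes the three systems. Section~\ref{sec:cons} defines faithful translations and proves the lemma behind the main lower bound. Section~\ref{sec:d} treats direct defeat and Section~\ref{sec:r} reverse defeat. For complete semantics and totally ordered values, the worst-case sizes are as follows, where $N$ is the size of the source of an arrow:

\begin{center}
\begin{tikzpicture}[>=stealth,semithick]
\node (r) at (-5,0) {flat $\ABAr$};
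\node (d) at (0,0) {flat $\ABAd$};
\node (f) at (6.3,0) {flat $\ABAf$};
\node (n) at (0,-1.9) {$\ABAf$ with one derivable assumption};
\draw[->] (r) -- node[above]{at least $2^{N^{\Omega(1)}}$} node[below]{Thm.~\ref{thm:rev}} (d);
\draw[->] (d) -- node[above]{$\Theta(kN)$ for $k\le N/\log N$} node[below]{Prop.~\ref{prop:upper}, Thm.~\ref{thm:main}} (f);
\draw[->] (d) -- node[left]{$O(N)$} node[right]{Thm.~\ref{thm:linear}} (n);
\end{tikzpicture}
\end{center}

\section{Assumption-Based Argumentation}\label{sec:aba}
We use the systems of \cite{HPS}, restricted throughout to finite frameworks with totally ordered values. We write $[k]=\{1,\dots,k\}$. Logarithms have base $2$.

\begin{definition}[Framework, size]
A \emph{framework with $k$ values} is a tuple $F=(\mathcal L,\mathcal R,Ab,\overline{\phantom A},\upsilon)$. Here $\mathcal L$ is a finite set of sentences, $\mathcal R$ is a finite set of rules $S_1,\dots,S_n\to S$ over $\mathcal L$ with $n\ge0$, and $Ab\subseteq\mathcal L$ is the set of assumptions. Each $A\in Ab$ has a set of contraries $\overline A\subseteq\mathcal L$ and a value $\upsilon(A)\in[k]$. The \emph{size} of $F$ is
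\[
\|F\|=|\mathcal L|+k+\sum_{(S_1,\dots,S_n\to S)\in\mathcal R}(n+1)+\sum_{A\in Ab}|\overline A|.
\]
$F$ is \emph{flat} if no rule has an assumption as its head. It is \emph{without priorities} if $k=1$.
\end{definition}

For $\Delta\subseteq Ab$, let $\Cl(\Delta)$ be the least set of sentences that includes $\Delta$ and is closed under $\mathcal R$. We call $\Delta$ \emph{closed} if $\Cl(\Delta)\cap Ab=\Delta$. In a flat framework all sets are closed. We write $\Delta\vdash S$ if $S$ has a deduction tree whose set of assumptions is exactly $\Delta$, and put $\Delta_{\ge i}=\{A\in\Delta:\upsilon(A)\ge i\}$. Every framework below is flat or without priorities.

\begin{definition}[Direct and reverse defeat]
For $\Delta,\Theta\subseteq Ab$, let
\[
\Delta^+=\{A\in Ab:\ \overline A\cap\Cl(\Delta_{\ge\upsilon(A)})\ne\emptyset\}.
\]
$\Delta$ \emph{$\mathtt d$-defeats} $\Theta$ if $\Delta^+\cap\Theta\neq\emptyset$. It \emph{reverse-defeats} $\Theta$ if $\Theta'\vdash C$ for some $A\in\Delta$, $C\in\overline A$ and $\Theta'\subseteq\Theta$, where $\Theta'$ has a member of value less than $\upsilon(A)$. It \emph{$\mathtt r$-defeats} $\Theta$ if it does one of the two.
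\end{definition}

$\ABAd$ uses $\mathtt d$-defeat and $\ABAr$ uses $\mathtt r$-defeat. Without priorities both are ordinary attack, which gives $\ABAf$. Until Section~\ref{sec:r}, ``defeat'' means $\mathtt d$-defeat. We identify $A$ with $\{A\}$ when speaking of defeat and defence.

\begin{definition}[Semantics]
A closed set $\Delta\subseteq Ab$
\begin{itemize}
\item is \emph{conflict-free} if it does not defeat itself;
\item \emph{defends} $\Theta$ if it defeats every closed set that defeats $\Theta$;
\item is \emph{admissible} if it is conflict-free and defends itself;
\item is \emph{complete} if it is admissible and includes every set it defends;
\item is \emph{grounded} if it is minimal complete, and \emph{preferred} if it is maximal admissible;
\item is \emph{stable} if it is conflict-free and defeats every $A\in Ab\setminus\Delta$.
\end{itemize}
We write $\s{comp}(F)$, $\s{grou}(F)$, $\s{pref}(F)$ and $\s{stab}(F)$ for the respective families.
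\end{definition}

\begin{remark}
In the notation of \cite{HPS}, we use the lifting $<^{\min}_\exists$ and the standard choice $\mathcal S=\mathcal R$. On a total order their three liftings agree on non-empty sets. Our hard frameworks are flat and derive nothing from $\emptyset$, so their extensions depend on neither choice.
\end{remark}

\section{Some considerations on translations and their size}\label{sec:cons}

\subsection{Faithful translations}
It is not enough to ask that a translation have the right grounded extension, since one could compute that extension and discard the rules. We ask that the translation remain correct when some assumptions are put in doubt. For $X\subseteq Ab$, let $F[X]$ result from $F$ by adding $A$ to $\overline A$ for each $A\in X$. We call the members of $X$ \emph{blocked}. For complete semantics no such requirement is needed.

\begin{definition}[Faithfulness]\label{def:faithful}
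Let $F$ and $F'$ have assumption sets $Ab$ and $Ab'$.
\begin{itemize}
\item $F'$ is \emph{$\s{comp}$-faithful} to $F$ if $(\s{comp}(F'),\subseteq)$ and $(\s{comp}(F),\subseteq)$ are isomorphic partial orders.
\item For $\s{sem}\in\{\s{grou},\s{pref},\s{stab}\}$, $F'$ is \emph{$\s{sem}$-faithful} to $F$ if $Ab\subseteq Ab'$ and, for every $X\subseteq Ab$, the map $\Gamma\mapsto\Gamma\cap Ab$ is a bijection from $\s{sem}(F'[X])$ onto $\s{sem}(F[X])$.
\end{itemize}
\end{definition}

\begin{example}
Rename $A^{\upsilon(A)}$ to $A$ in the translation of \cite[Def.~9]{HPS}. The result has the same assumptions and the same defeats as its source. It is therefore faithful in all four senses.
\end{example}

For flat $F$, define the monotone operator
\[
\Def(\Delta)=Ab\setminus(Ab\setminus\Delta^+)^+ .
\]
Part (1) of the next lemma is standard \cite{BDKT,Dung}.

\begin{lemma}\label{lem:basic}
Let $F$ be flat and $X\subseteq Ab$.
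\begin{enumerate}
\item[(1)] $\Delta$ defends $\Theta$ iff $\Theta\subseteq\Def(\Delta)$. If $\Delta$ is conflict-free, so is $\Def(\Delta)$. The preferred sets are the maximal complete sets, and stable sets are complete.
\item[(2)] The admissible (stable) sets of $F[X]$ are the admissible (stable) sets of $F$ that are disjoint from $X$.
\item[(3)] The complete sets of $F[X]$ are the fixed points of $\Delta\mapsto\Def(\Delta)\setminus X$ that are conflict-free in $F$. The least fixed point is the only grounded set of $F[X]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The sets that $\Delta$ does not defeat are the subsets of $Ab\setminus\Delta^+$, which gives the first claim. If $\Def(\Delta)$ defeats itself, then $\Delta$ defeats $\Def(\Delta)$. Since $\Delta$ defends $\Def(\Delta)$, it then defeats itself. So $\Def$ maps an admissible set to an admissible superset, and the preferred sets are the maximal complete ones. Finally, $\Delta^+=Ab\setminus\Delta$ implies $\Def(\Delta)=\Delta$.

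(2), (3) A conflict-free set of $F[X]$ is disjoint from $X$. A set disjoint from $X$ defeats the same assumptions in $F$ and $F[X]$, and defends the same members of $Ab\setminus X$. By (1), a conflict-free set defends no self-defeating assumption. This gives the descriptions of the admissible, stable and complete sets. The least fixed point is reached by iteration from $\emptyset$, so it is conflict-free by (1).
\end{proof}

\subsection{Size along a chain}
Let a set of assumptions grow. Each sentence becomes derivable from it at most once. Each sentence also ceases at most once to be derivable from the assumptions it leaves unattacked. Without priorities, different segments of a chain therefore use different parts of the framework. We now make this precise.

\begin{definition}[System, scheme]
A \emph{system} is a finite set of nodes. Each node is an input, or the conjunction or disjunction of two arguments. An argument is a node or a constant $0$ or $1$, and cycles are allowed. Given the set of true inputs, a system is evaluated by forward chaining, that is, by taking the least solution.

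A \emph{scheme} consists of two disjoint systems $G,H$ and a map $c$ that assigns to each input of either system a constant or a node of the other system. Its \emph{operator} $\varphi$ acts on sets $Y$ of inputs of $G$ as follows. Evaluate $G$ with true inputs $Y$. Make an input $a$ of $H$ true iff $c(a)$ is false, and evaluate $H$. Then $\varphi(Y)$ is the set of inputs $a$ of $G$ for which $c(a)$ is false.
\end{definition}

The operator is monotone. Each node is specified by its side, its type and at most two pointers. Up to renaming, there are thus at most
\begin{equation}\label{eq:count}
\bigl(6(t+2)^2\bigr)^t
\end{equation}
schemes with $t$ nodes.

\begin{lemma}[Chain lemma]\label{lem:chain}
Let $F$ be flat and without priorities, and let $\Delta_0\subseteq\dots\subseteq\Delta_k\subseteq Ab$. For $i\in[k]$ put $D_i=\Delta_i\setminus\Delta_{i-1}$ and
\[
\varphi_i(Y)=\Def(\Delta_{i-1}\cup Y)\cap D_i\qquad(Y\subseteq D_i).
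\]
Then each $\varphi_i$ is the operator of a scheme with $t_i$ nodes, where $t_1+\dots+t_k\le4\|F\|$.
\end{lemma}
\begin{proof}
Form a system whose inputs are the assumptions. Each rule is the conjunction of its antecedents, and each non-assumption is the disjunction of the rules with that head. For each $A\in Ab$, a further node $c_A$ is the disjunction of $\overline A$. A gate with $n\ge0$ arguments can be built from at most $n+1$ binary nodes, so $2\|F\|$ nodes suffice. Let $T(Z)$ be the set of true nodes when the true inputs are $Z$. Then $T$ is monotone, and $A\in Z^+$ iff $c_A\in T(Z)$.

For $Z_0\subseteq Z_1$, define the \emph{restriction to $(Z_0,Z_1)$} by keeping the nodes in $T(Z_1)\setminus T(Z_0)$. Nodes in $T(Z_0)$ are read as $1$, and nodes outside $T(Z_1)$ as $0$. The inputs of the restriction are $Z_1\setminus Z_0$. Suppose $Z_0\subseteq Z\subseteq Z_1$. Forward chaining from $T(Z_0)\cup Z$ yields $T(Z)$ and never leaves $T(Z_1)$. Its steps are exactly those of forward chaining in the restriction. So the restriction, with true inputs $Z\setminus Z_0$, has true nodes $T(Z)\setminus T(Z_0)$.

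Write $U(\Delta)=Ab\setminus\Delta^+$; this map reverses inclusions. Let $G_i$ be the restriction to $(\Delta_{i-1},\Delta_i)$, and $H_i$ a disjoint copy of the restriction to $(U(\Delta_i),U(\Delta_{i-1}))$. For an input $A$ of either system, let $c(A)$ be the node or constant as which $c_A$ is read in the other.

Let $\Delta=\Delta_{i-1}\cup Y$ with $Y\subseteq D_i$. After evaluating $G_i$, the true inputs of $H_i$ are $U(\Delta)\setminus U(\Delta_i)$. Hence, for $A\in D_i$, $c(A)$ is false iff $A\notin U(\Delta)^+$, that is, iff $A\in\Def(\Delta)$. So the operator is $\varphi_i$.

The sets $T(\Delta_i)$ increase with $i$, so each node of the original system occurs in at most one $G_i$. The sets $T(U(\Delta_i))$ decrease, so it occurs in at most one $H_i$.
\end{proof}

\section{Translating $\ABAd$ into $\ABAf$}\label{sec:d}

\subsection{Flat targets}
We treat the more general task of reducing $k$ values to $\ell$ values. The case $\ell=1$ is translation into $\ABAf$.

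\begin{proposition}\label{prop:upper}
Let $F$ be flat with $k$ values, and let $1\le\ell\le k$. There is a flat framework with $\ell$ values and size $O(\|F\|k/\ell)$ that is faithful to $F$ in all four senses. For $\ell=1$ it has the same assumptions and the same defeats as $F$.
\end{proposition}
\begin{proof}
Let $q=\lceil k/\ell\rceil$, and write $\upsilon(A)=q(t_A-1)+r_A$ with $t_A\in[\ell]$ and $r_A\in[q]$. Give $A$ the new value $t_A$. Add assumptions $O=\{o_1,\dots,o_{\ell-1}\}$ without contraries, where $o_t$ has value $t$. For each $r\in[q]$, take a fresh copy $S^r$ of each sentence. The new rules are the corresponding copies of the old ones, together with the following for $B\in Ab$:
\[
B\to B^r\quad\text{if }r_B\ge r,\qquad\qquad B,o_{t_B-1}\to B^r\quad\text{if }r_B<r\text{ and }t_B>1 .
\]
The new contraries of $A$ are the $C^{r_A}$ with $C\in\overline A$. The size is $O(q\|F\|)$.

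Let $\Delta\subseteq Ab$. The members of $\Delta\cup O$ of new value at least $t$ derive $B^r$ iff $B\in\Delta$ and $(t_B,r_B)\ge(t,r)$ lexicographically. So $\Delta\cup O$ defeats in the target exactly the assumptions that $\Delta$ defeats in $F$. This remains true after blocking any $X\subseteq Ab$ on both sides. Every complete set of the target includes $O$. By Lemma~\ref{lem:basic}, $\Delta\mapsto\Delta\cup O$ is an isomorphism between the complete sets, and it matches the grounded, the preferred and the stable ones.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:main}
There is a constant $\gamma>0$ with the following property. Let $N$ be sufficiently large, $1\le k\le N/\log N$ and $\s{sem}\in\{\s{comp},\s{grou},\s{pref}\}$. Then there is a flat framework $F$ with $k$ values and $\|F\|=O(N)$ such that every flat framework $F'$ with $\ell$ values that is $\s{sem}$-faithful to $F$ satisfies
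\[
\|F'\|\ge\gamma\,Nk/\ell .
\]
\end{theorem}

In particular, removing all priorities can take a framework from size $O(N)$ to size $\Omega(N^2/\log N)$.

The framework $F$ will use one set of rules to evaluate a hard function $k$ times. We first choose that function. Below, $h:\wp([m])\to\{0,1\}$ is always monotone with $h(\emptyset)=0$ and $h([m])=1$. Let
\[
L_h=\{(w,\varepsilon):\ w\subseteq[m],\ \varepsilon\in\{0,1\},\ \varepsilon\le h(w)\},
\]
ordered componentwise.

\begin{definition}[Representation]\label{def:rep}
A scheme with operator $\varphi$ \emph{represents} $h$ if one of the following holds.
\begin{enumerate}
\item[(a)] The fixed points of $\varphi$, ordered by inclusion, are isomorphic to $L_h$.
\item[(b)] There are inputs $a_0,\dots,a_m$ of $G$ such that, for all $w$, $h(w)=1$ iff $a_0$ belongs to the least fixed point of $Y\mapsto\varphi(Y)\setminus\{a_j:j\in[m]\setminus w\}$.
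\item[(c)] Condition (b) holds with the greatest fixed point in place of the least.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hard}
Let $p$ be a sufficiently large integer, $M=8^p$ and $m=8p$. There are a function $h$ on $\wp([m])$ and a set $\mathcal R_h$ of rules of total length $O(M)$ such that
\begin{enumerate}
\item[(1)] $\mathcal R_h$ derives the sentence $z$ from $\{u_j:j\in w\}$ iff $h(w)=1$;
\item[(2)] every scheme that represents $h$ has more than $M/10$ nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma\in\{0,1\}^{2p}$ let $P_\sigma=\{2j-\sigma_j:j\in[2p]\}$ and $Q_\sigma=\{4p+j:j\in P_\sigma\}$. Choose a set $E$ of $M$ pairs $(\sigma,\rho)$ out of the $16^p$ possible ones. Put $h_E(w)=1$ iff $P_\sigma\cup Q_\rho\subseteq w$ for some $(\sigma,\rho)\in E$. The rules
\[
(u_j)_{j\in P_\sigma}\to\s l_\sigma,\qquad (u_j)_{j\in Q_\sigma}\to\s r_\sigma,\qquad \s l_\sigma,\s r_\rho\to z\quad((\sigma,\rho)\in E)
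\]
satisfy (1) and have total length $2\cdot4^p(2p+1)+3M=O(M)$.

The sets $P_\sigma\cup Q_\rho$ are distinct and of equal cardinality, so $E$ can be read off the minimal true sets of $h_E$. There are thus $\binom{16^p}{M}\ge2^{pM}$ different functions $h_E$.

The atoms of $L_h$ are the elements $(\{j\},0)$. Moreover, $h(w)=1$ iff there are two elements whose set of atoms below them is $\{(\{j\},0):j\in w\}$. So the isomorphism type of $L_h$ determines $h$ up to a permutation of $[m]$. A scheme with $t$ nodes therefore represents at most $m!+2t^{m+1}$ functions on $\wp([m])$. By \eqref{eq:count}, the schemes with at most $t=\lfloor M/10\rfloor$ nodes together represent at most
\[
(t+1)\bigl(6(t+2)^2\bigr)^t\,(m!+2t^{m+1})\le2^{0.6pM+O(M)}
\]
such functions. For large $p$ this is less than $2^{pM}$.
\end{proof}

To \emph{give $A$ a rival} means to add an assumption $A^*$ of the same value, with $\overline{A^*}=\{A\}$, and to add $A^*$ to $\overline A$.

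\begin{definition}[The frameworks $F_h$ and $F_h^*$]
For each $i\in[k]$, $F_h$ has assumptions $x_{i1},\dots,x_{im},b_i,y_i$ of value $i$. Its rules are $\mathcal R_h$ and all $x_{ij}\to u_j$. Its contraries are
\[
\overline{x_{ij}}=\emptyset,\qquad\overline{b_i}=\{b_i,z\},\qquad\overline{y_i}=\{b_i\}.
\]
$F_h^*$ results from $F_h$ by giving each $x_{ij}$ and each $y_i$ a rival.
\end{definition}

Put $w_i(\Delta)=\{j:x_{i'j}\in\Delta\text{ for some }i'\ge i\}$. In both frameworks,
\begin{equation}\label{eq:b}
\text{if }b_i\notin\Delta,\text{ then }\Delta\text{ defeats }b_i\text{ iff }h(w_i(\Delta))=1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $p$ with $N\le M=8^p<8N$, and take $h$ from Lemma~\ref{lem:hard}. Let $F=F_h^*$ if $\s{sem}=\s{comp}$, and $F=F_h$ otherwise. Its size is $O(M+km)=O(N)$.

By Proposition~\ref{prop:upper}, a faithful $F'$ with $\ell$ values can be replaced by a flat framework without priorities that has the same assumptions and defeats, and size $O(\ell\|F'\|)$. So it suffices to prove $\|F'\|\ge kM/40$ when $F'$ has no priorities. We will find a chain $\Delta_0\subseteq\dots\subseteq\Delta_k$ in $F'$ for which each of the $k$ schemes of Lemma~\ref{lem:chain} represents $h$. Then $4\|F'\|\ge kM/10$, as required. In the rest of the proof, $\Def$ refers to $F'$.

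\emph{Complete semantics.} In $F_h^*$, let $\Gamma_i$ consist of all $x_{i'j}$ and $y_{i'}$ with $i'\le i$, for $0\le i\le k$. Let $\Gamma_{i-1}\subseteq\Delta\subseteq\Gamma_i$ and $w=\{j:x_{ij}\in\Delta\}$. The set $\Delta$ defeats no $x_{i'j}$ and no $y_{i'}$. So it is conflict-free and defends no rival. It defends no $b_{i'}$, as these defeat themselves. It defends $x_{i'j}$ iff it contains $x_{i'j}$. By \eqref{eq:b}, it defends $y_{i'}$ iff it contains $y_{i'}$ and $h(w_{i'}(\Delta))=1$.

Now $w_{i'}(\Delta)=[m]$ for $i'<i$, and $w_i(\Delta)=w$. Hence $\Delta$ is complete iff $y_i\notin\Delta$ or $h(w)=1$. So all $\Gamma_i$ are complete, and the complete sets between $\Gamma_{i-1}$ and $\Gamma_i$ form a copy of $L_h$.

Let $\Delta_i$ be the image of $\Gamma_i$ under the given isomorphism. The complete sets of $F'$ between $\Delta_{i-1}$ and $\Delta_i$ also form a copy of $L_h$. Every set in this interval is conflict-free. The operator $\Def$ maps the interval into itself, since it fixes both ends. So these complete sets are the sets $\Delta_{i-1}\cup Y$ with $\varphi_i(Y)=Y$, and Def.~\ref{def:rep}(a) holds.

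\emph{Grounded and preferred semantics.} Let $X$ be a set of assumptions of the form $x_{ij}$. By Lemma~\ref{lem:basic} and \eqref{eq:b}, $F_h[X]$ has exactly one complete set $\Delta$. It consists of the unblocked $x_{ij}$ and the $y_i$ with $h(w_i(\Delta))=1$. By faithfulness, $\s{sem}(F'[X])$ has exactly one member $\Gamma(X)$, and $\Gamma(X)\cap Ab=\Delta$.

In the grounded case, $\Gamma(X)$ is the least fixed point of $\Def(\cdot)\setminus X$. In the preferred case, it is the largest admissible set of $F'$ disjoint from $X$. In both cases it is a fixed point of $\Def(\cdot)\setminus X$, and it grows when $X$ shrinks.

Let $X_i=\{x_{i'j}:i'>i\}$ and $\Delta_i=\Gamma(X_i)$. This is a chain, and $x_{i1},\dots,x_{im},y_i\in\Delta_i\setminus\Delta_{i-1}$. Fix $i\in[k]$ and $w\subseteq[m]$, and let $X=X_i\cup\{x_{ij}:j\notin w\}$. Then
\[
\Delta_{i-1}\subseteq\Gamma(X)\subseteq\Delta_i,\qquad\text{and}\qquad y_i\in\Gamma(X)\ \text{ iff }\ h(w)=1 .
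\]
Since $X_i\subseteq X\subseteq X_{i-1}$, the operator $\Def(\cdot)\setminus X$ maps the interval between $\Delta_{i-1}$ and $\Delta_i$ into itself. There it acts as
\[
\Delta_{i-1}\cup Y\ \longmapsto\ \Delta_{i-1}\cup\bigl(\varphi_i(Y)\setminus\{x_{ij}:j\notin w\}\bigr).
\]
Its fixed points in the interval are subsets of $\Delta_i$, hence conflict-free, hence complete in $F'[X]$. So $\Gamma(X)$ is the least of them in the grounded case and the greatest in the preferred case. Thus Def.~\ref{def:rep}(b) or (c) holds, with $a_0=y_i$ and $a_j=x_{ij}$.
\end{proof}

\begin{remark}
The bound does not exploit the inconsistencies that $\ABAd$ can produce \cite[Sec.~3.1]{HPS}. In $F_h$ and $F_h^*$ the only attacks that fail are aimed at the $b_i$, which belong to no conflict-free set. So no conflict-free set derives a contrary of one of its members.
\end{remark}

\subsection{Flat targets under stable semantics}
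Theorem~\ref{thm:main} does not extend to stable semantics. Here values can be guessed in binary and then checked.

\begin{theorem}\label{thm:stable}
Every flat $F$ with $k$ values has a $\s{stab}$-faithful flat translation without priorities of size $O(\|F\|\log(k+1))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(2) it suffices to treat $X=\emptyset$. Start from $Ab$ with no rules or contraries. For each $S\in\mathcal L$ add $\lceil\log(k+1)\rceil$ new assumptions, and give all assumptions so far a rival. Add one more assumption $\omega$ with contraries $\omega$ and $\s{accept}$. The stable sets will be those choices of one member from each pair of rivals that derive $\s{accept}$.

A choice encodes a set $\Delta\subseteq Ab$ and an integer $\lambda(S)\ge0$ for each $S\in\mathcal L$. Each bit and its negation are available as assumptions. So any Boolean circuit on these bits can be written as rules of proportional length, using two sentences per gate. Derive $\s{ok}_S$ in three cases: if $S\in Ab$; if $\lambda(S)=0$; and if, for some rule $S_1,\dots,S_n\to S$ of $F$, we have $\s{ok}_{S_j}$ and $\lambda(S_j)\ge\lambda(S)$ for all $j$. Derive $\s{accept}$ if all $\s{ok}_S$ are derived and
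\begin{enumerate}
\item[(i)] $\lambda\le k$, $\lambda(A)=\upsilon(A)$ for $A\in\Delta$, and $\lambda(A)=0$ for $A\in Ab\setminus\Delta$;
\item[(ii)] $\lambda(S)\ge\min\{k,\lambda(S_1),\dots,\lambda(S_n)\}$ for each rule $S_1,\dots,S_n\to S$ of $F$;
\item[(iii)] for each $A\in Ab$: $A\in\Delta$ iff $\lambda(C)<\upsilon(A)$ for all contraries $C$ of $A$ in $F$.
\end{enumerate}
This takes $O(\|F\|)$ comparisons, each of size $O(\log(k+1))$.

Let $\lambda_\Delta(S)$ be the largest $i\in[k]$ with $S\in\Cl(\Delta_{\ge i})$, or $0$ if there is none. Suppose $\s{accept}$ is derived. By induction on deductions, (i) and (ii) give $\lambda\ge\lambda_\Delta$. By induction on the derivation of $\s{ok}_S$, (i) gives $\lambda(S)\le\lambda_\Delta(S)$. So $\lambda=\lambda_\Delta$.

Conversely, $\lambda_\Delta$ satisfies (i) and (ii). It also yields every $\s{ok}_S$. For $\lambda_\Delta(S)>0$ this follows by downward induction on $\lambda_\Delta(S)$, with a subsidiary induction on the least height of a deduction of $S$ from a subset of $\Delta_{\ge\lambda_\Delta(S)}$. For $\lambda=\lambda_\Delta$, condition (iii) says that $\Delta^+=Ab\setminus\Delta$. So the accepted choices correspond one-to-one to the stable sets of $F$.
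\end{proof}

\subsection{Non-flat targets}
In a non-flat framework only closed attackers have to be answered. This lets us force an attacker to commit to a single threshold, so that all thresholds can share the same rules.

\begin{theorem}\label{thm:linear}
Every flat $F$, with any number of values, has a translation $F^\sharp$ without priorities and of size $O(\|F\|)$ that is $\s{comp}$-, $\s{grou}$- and $\s{pref}$-faithful to $F$, and in which only one assumption occurs as the head of a rule.
\end{theorem}

We add an assumption $\s{out}_A$ saying that $A$ is defeated. An attacker of $A$ has to exhibit a deduction of a contrary. An attacker of $\s{out}_A$ has to exhibit a set of sentences that is closed under the rules and contains no contrary of $A$.

\begin{definition}[The translation $F^\sharp$]
The assumptions are $\bot$, all $A$ and $\s{out}_A$ for $A\in Ab$, and the following \emph{tokens}: $\omega$; $\s{thr}_i$ for $i\in[k]$; $\s{use}_A$ for $A\in Ab$; and $\s{yes}_S,\s{no}_S$ for $S\in\mathcal L$. All other symbols below are fresh non-assumptions.

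Let $i\in[k]$, $j\in[k-1]$, $A\in Ab$, $C\in\overline A$ and $S\in\mathcal L$. Let $S_1,\dots,S_n\to S_0$ range over $\mathcal R$. The rules are:
\begin{align*}
\text{(R1)}\quad&\s{thr}_i\to\s{le}_i;\quad \s{le}_j\to\s{le}_{j+1};\quad\s{thr}_{j+1}\to\s{gt}_j;\quad\s{gt}_{j+1}\to\s{gt}_j;\quad\s{le}_j,\s{gt}_j\to\bot\\
\text{(R2)}\quad&\s{use}_A,\s{le}_{\upsilon(A)}\to\widehat A;\quad\widehat S_1,\dots,\widehat S_n\to\widehat S_0;\quad\s{thr}_{\upsilon(A)},\widehat C\to\alpha_A\\
\text{(R3)}\quad&\s{no}_S\to\s{fail}_S;\quad\s{gt}_{\upsilon(A)}\to\s{fail}_A;\quad\s{fail}_S\to\s{dec}_S;\quad\s{yes}_S\to\s{dec}_S;\\
&(\s{dec}_S)_{S\in\mathcal L}\to\s{all};\quad\s{yes}_{S_1},\dots,\s{yes}_{S_n},\s{no}_{S_0}\to\bot;\\
&\s{thr}_{\upsilon(A)},\s{all},(\s{fail}_C)_{C\in\overline A}\to\beta_A\\
\text{(R4)}\quad&A,\s{out}_A\to\bot;\quad\to\top .
\end{align*}
The only contraries of $A$, $\s{out}_A$ and $\bot$ are $\alpha_A$, $\beta_A$ and $\top$, respectively. Every token has the contrary $\omega$. In addition, $\s{out}_A$ is a contrary of $\s{use}_A$, and $A$ is a contrary of $\s{no}_A$.
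\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The size is linear, and $\bot$ is the only assumption that heads a rule. Fix $X\subseteq Ab$ and work in $F^\sharp[X]$. The symbols $\Cl$, $(\cdot)^+$, $\Def$ and $\overline A$ refer to $F$.

Call a set \emph{coherent} if it neither contains nor derives $\bot$. Coherent sets are closed. Every other closed set contains $\bot$ and is attacked by every set. So only coherent attackers matter for defence.

A conflict-free set attacks neither $\{\omega\}$ nor $\emptyset$, and both are coherent. So it defends no token and does not defend $\bot$. By (R4), every admissible set therefore has the form
\[
\langle\Delta,D\rangle=\Delta\cup\{\s{out}_A:A\in D\},\qquad \Delta,D\subseteq Ab,\quad\Delta\cap(D\cup X)=\emptyset .
\]
Every set of this form is closed and conflict-free. It attacks a coherent $\Theta$ iff $\Theta$ contains $\s{no}_A$ for some $A\in\Delta$, or $\s{use}_A$ for some $A\in D$. In particular it defends no $A\in X$, because $\{A\}$ is an unanswered attacker.

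Fix $A\in Ab$ and let $i=\upsilon(A)$. A coherent set that derives $\alpha_A$ or $\beta_A$ contains $\s{thr}_i$ and, by (R1), no other threshold token. It derives $\s{le}_j$ iff $j\ge i$, and $\s{gt}_j$ iff $j<i$.

\emph{Claim 1. If $A\notin X$, then $\langle\Delta,D\rangle$ defends $A$ iff $A\notin(Ab\setminus D)^+$.}
An unanswered coherent attacker contains $\s{use}_B$ only for $B\notin D$. By (R2), it yields a contrary of $A$ in $\Cl((Ab\setminus D)_{\ge i})$. Conversely, if there is such a contrary, then $\{\s{thr}_i\}\cup\{\s{use}_B:B\notin D\}$ is an unanswered coherent attacker.

\emph{Claim 2. $\langle\Delta,D\rangle$ defends $\s{out}_A$ iff $A\in\Delta^+$.}
Let $\Theta$ be an unanswered coherent attacker of $\s{out}_A$. Let $Z$ be the set of $S\in\mathcal L$ for which $\Theta$ does not derive $\s{fail}_S$. Since $\Theta$ derives $\beta_A$, we have $Z\cap\overline A=\emptyset$, and $\s{yes}_S\in\Theta$ for all $S\in Z$. Since $\Theta$ is unanswered, $\Delta_{\ge i}\subseteq Z$. Suppose a rule of $F$ has its antecedents in $Z$ and its head $S_0$ outside $Z$. By flatness $S_0\notin Ab$, so $\s{no}_{S_0}\in\Theta$ and $\Theta$ derives $\bot$, a contradiction. Thus $\Cl(\Delta_{\ge i})\subseteq Z$, and $A\notin\Delta^+$.

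Conversely, let $A\notin\Delta^+$ and $Z=\Cl(\Delta_{\ge i})$. Let $\Theta$ consist of $\s{thr}_i$, the $\s{yes}_S$ with $S\in Z$, and the $\s{no}_S$ for those $S\notin Z$ that are not assumptions of value less than $i$. It is coherent because $Z$ is closed under $\mathcal R$. It derives $\s{fail}_S$ for every $S\notin Z$, and hence derives $\beta_A$. It contains no $\s{no}_B$ with $B\in\Delta$ and no $\s{use}_B$, so it is unanswered. This proves the claim.

By the claims, $\langle\Delta,D\rangle$ is admissible iff
\[
D\subseteq\Delta^+\qquad\text{and}\qquad\Delta\subseteq Ab\setminus\bigl((Ab\setminus D)^+\cup X\bigr),
\]
and complete iff both inclusions are equalities. So the complete sets are the $\langle\Delta,\Delta^+\rangle$ where $\Delta$ is a conflict-free fixed point of $\Def(\cdot)\setminus X$. By Lemma~\ref{lem:basic}, $\Delta\mapsto\langle\Delta,\Delta^+\rangle$ is an order isomorphism from $\s{comp}(F[X])$ onto $\s{comp}(F^\sharp[X])$. This gives $\s{comp}$- and $\s{grou}$-faithfulness.

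Finally, let $\langle\Delta,D\rangle$ be admissible. From $\Delta\subseteq Ab\setminus D$ we get $\Delta^+\subseteq(Ab\setminus D)^+$, which is disjoint from $\Delta$. From $D\subseteq\Delta^+$ we get $\Delta\subseteq\Def(\Delta)$. So $\Delta$ is admissible in $F[X]$ and lies in a complete set $\Gamma$ of $F[X]$. Then $\langle\Delta,D\rangle\subseteq\langle\Gamma,\Gamma^+\rangle$. Hence the preferred sets of $F^\sharp[X]$ are its maximal complete sets, which gives $\s{pref}$-faithfulness.
\end{proof}

\section{Translating $\ABAr$ into flat $\ABAd$}\label{sec:r}
A framework is \emph{closed under contraposition} if, whenever $\Delta\vdash C$ with $C\in\overline A$ and $B\in\Delta$, we have $(\Delta\setminus\{B\})\cup\{A\}\vdash C'$ for some $C'\in\overline B$. In this section the source is read with $\mathtt r$-defeat. The target is read with $\mathtt d$-defeat and may have any number of values.

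\begin{theorem}\label{thm:rev}
For every integer $\kappa\ge2$ there is a flat framework $K_\kappa$ with two values, closed under contraposition and of size $\Theta(\kappa^{10})$, whose smallest flat $\s{comp}$-faithful translation from $\ABAr$ into $\ABAd$ has size $2^{\Theta(\kappa\log\kappa)}$.
\end{theorem}

A \emph{monotone circuit} is an acyclic circuit of binary conjunctions and disjunctions. We use the following result of Cavalar, Kumar and Rossman \cite{CKR}, which strengthens bounds of Razborov and of Alon and Boppana \cite{AB}:
\begin{quote}
For $n=\kappa^4$, every monotone circuit that decides from the edge variables whether a graph on $n$ vertices has a $\kappa$-clique has size $n^{\Omega(\kappa)}$.
\end{quote}
Exchanging conjunction with disjunction, and $0$ with $1$, turns a circuit for $h$ into a circuit for its \emph{dual} $w\mapsto1-h([m]\setminus w)$.

\begin{lemma}\label{lem:circuit}
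Let $F$ be flat and without priorities. If an interval of $(\s{comp}(F),\subseteq)$ is isomorphic to $L_h$, then $h$ has a monotone circuit of size $O(\|F\|^3+m\|F\|)$.
\end{lemma}
\begin{proof}
Unfolding $|\mathcal L|$ rounds of forward chaining gives a monotone circuit of size $O(\|F\|^2)$ for $Z\mapsto Z^+$. Following it by its dual gives one for $\Def$.

Let $\Gamma(w,\varepsilon)$ be the complete set corresponding to $(w,\varepsilon)\in L_h$, and let $M_j=\Gamma([m]\setminus\{j\},h([m]\setminus\{j\}))$. Put
\[
Z_w=\Gamma([m],1)\cap\bigcap_{j\notin w}M_j .
\]
Each membership bit of $Z_w$ is a constant or a conjunction of bits of $w$. Since $Z_w$ is an intersection of fixed points, $\Def(Z_w)\subseteq Z_w$. So $|Ab|$ applications of $\Def$ yield the greatest fixed point $Y_w$ included in $Z_w$.

The set $Y_w$ lies between $\Gamma(\emptyset,0)$ and $\Gamma([m],1)$. It is therefore conflict-free and belongs to the interval. It is the greatest member of the interval below all $M_j$ with $j\notin w$, so $Y_w=\Gamma(w,h(w))$. Thus $h(w)=1$ iff $Y_w\not\subseteq\Gamma([m],0)$, which is a disjunction of membership bits of $Y_w$.
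\end{proof}

\begin{definition}[The framework $K_\kappa$]
Let $V_1,\dots,V_\kappa$ be disjoint sets of $n=\kappa^4$ vertices each. An \emph{edge} is an unordered pair of vertices from different parts. For each edge $e$ there are assumptions $x_e,x_e^*$ of value $2$. The assumptions of value $1$ are $y$, $y^*$, and $g_u$ for each vertex $u$. A \emph{transversal} is a set $\{g_{u_1},\dots,g_{u_\kappa}\}$ with $u_i\in V_i$. The \emph{conflicts} are the sets
\[
\{x_e,x_e^*\},\qquad\{y,y^*\},\qquad\{x_{uv},g_u,g_v\},\qquad\{y\}\cup T\quad(T\text{ a transversal}).
\]
Each assumption $A$ has one fresh contrary $\neg A$. For each conflict $\Xi$ of the first three kinds and each $A\in\Xi$, there is a rule $\Xi\setminus\{A\}\to\neg A$. The remaining rules are, for $i\in[\kappa]$ and $u\in V_i$,
\[
g_u\to s_i,\qquad s_1,\dots,s_\kappa\to\neg y,\qquad y,(s_j)_{j\ne i}\to\neg g_u .
\]
\end{definition}

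\begin{proof}[Proof of Theorem~\ref{thm:rev}]
The size is $\Theta(\kappa^2n^2)=\Theta(\kappa^{10})$. We have $\Theta\vdash\neg A$ iff $\Theta=\Xi\setminus\{A\}$ for a conflict $\Xi$ containing $A$. This gives closure under contraposition. The only deductions of a contrary that use an assumption weaker than their target are $\{g_u,g_v\}\vdash\neg x_{uv}$. Hence
\begin{equation}\label{eq:rev}
\Delta\text{ reverse-defeats }\Theta\quad\text{iff}\quad x_{uv}\in\Delta\text{ and }g_u,g_v\in\Theta\text{ for some edge }uv.
\end{equation}

\emph{Lower bound.} For a set $w$ of edges, let $h(w)=1$ iff every transversal contains $g_u$ and $g_v$ for some $uv\in w$. Let $\Delta$ be $\{x_e:e\in w\}$, possibly together with $y$. It $\mathtt d$-defeats only the starred partners of its members, and it cannot be reverse-defeated. So it is conflict-free, and it defends itself iff it defends each of its members.

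$\Delta$ defends no starred assumption. It defends no $g_u$, since it does not $\mathtt r$-defeat the defeater $\{x_{uv},g_v\}$. It defends $x_e$ iff $e\in w$. The minimal defeaters of $y$ are $\{y^*\}$ and the transversals. By \eqref{eq:rev}, $\Delta$ thus defends $y$ iff $y\in\Delta$ and $h(w)=1$. A set that defends $\Theta$ defends each member of $\Theta$. So $\Delta$ is complete iff $y\notin\Delta$ or $h(w)=1$, and the complete sets of $K_\kappa$ have an interval isomorphic to $L_h$.

Let $F'$ be a flat $\s{comp}$-faithful translation. Proposition~\ref{prop:upper} removes its priorities in size $O(\|F'\|^2)$. By Lemma~\ref{lem:circuit}, $h$ and its dual have monotone circuits of size polynomial in $\|F'\|$ and $\kappa$. The dual is true iff some transversal has all its edges in $w$. Identify each $V_i$ with $[n]$. For an edge between copies of $u$ and $v$, substitute the graph variable $uv$ if $u\ne v$, and $0$ otherwise. The result decides $\kappa$-clique on $n$ vertices. Hence $\|F'\|\ge n^{\Omega(\kappa)}$.

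\emph{Upper bound.} For $\Theta\subseteq Ab$ let
\[
\Theta^\circ=\Theta\cup\{x^*_{uv}:uv\text{ is an edge and }g_u,g_v\in\Theta\}.
\]
Let $K^\circ$ have the assumptions and contraries of $K_\kappa$, and no priorities. Its rules are $(\Xi\setminus\{A\})^\circ\to\neg A$, for each conflict $\Xi$ and each $A$ of least value in $\Xi$. It is flat and has size $n^{O(\kappa)}$. We show that it has the same complete sets as $K_\kappa$.

In either framework an admissible $\Delta$ satisfies $\Delta^\circ=\Delta$. Indeed, if $g_u,g_v\in\Delta$ for an edge $uv$, then $\Delta$ must answer $\{x_{uv},g_v\}$. It cannot defeat $g_v$, and \eqref{eq:rev} does not apply. So it contains $x_{uv}^*$.

Now let $\Delta^\circ=\Delta$. Then $\Theta\subseteq\Delta$ iff $\Theta^\circ\subseteq\Delta$, so $\Delta$ attacks in $K^\circ$ exactly the assumptions that it $\mathtt d$-defeats in $K_\kappa$. By \eqref{eq:rev}, it attacks $\Theta^\circ$ in $K^\circ$ iff it $\mathtt r$-defeats $\Theta$ in $K_\kappa$. Taking $\Theta=\Delta$ shows that it is conflict-free in both frameworks or in neither. Since no singleton is reverse-defeated, it also defends the same singletons in both. Finally, any set that reverse-defeats $\Delta$ contains some $x_{uv}$ with $x^*_{uv}\in\Delta$, and is therefore answered. So $\Delta$ is complete in both frameworks or in neither.
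\end{proof}

\begin{remark}
The translation of $\ABAr$ in \cite[Sec.~6]{HPS} adds derivable conjunctions, so its target is not flat. Theorem~\ref{thm:rev} shows that it cannot be replaced by a $\s{comp}$-faithful translation that is both flat and polynomial, even under contraposition. The theorem gives no lower bound for non-flat targets.
\end{remark}

\section{Related Work}
The closest work is \cite{HPS}. Proposition~\ref{prop:upper} refines its idea of labelling sentences with values. The description of direct defeat by thresholds is also used in \cite{LWJ}. Requiring a bijection between extensions under projection follows the faithful translations of Dvo\v{r}\'ak and Woltran \cite{DW}. Requiring correctness after blocking is a weak form of the idea behind strong equivalence \cite{OW}. We know of no earlier superlinear lower bound for removing priorities from $\ABAd$.

\paragraph{On the relation to complexity results.}
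Lehtonen, Wallner and J\"arvisalo \cite{LWJ} show that verifying admissibility in flat $\mathrm{ABA}^+$ is coNP-complete. Lehtonen et al.\ \cite{LRTUW} exclude polynomial-size instantiations of non-flat ABA from which admissibility or completeness can be decided efficiently, unless the polynomial hierarchy collapses. The obstacles to translation obtained in this way are conditional, and they do not distinguish between polynomial sizes. Theorem~\ref{thm:main} makes such a distinction, and Theorems~\ref{thm:main} and~\ref{thm:rev} are unconditional. In exchange, they need faithfulness in the sense of Def.~\ref{def:faithful}. The additional computational power of non-flat frameworks, on which Theorem~\ref{thm:linear} draws, is known from \cite{DNT}.

\paragraph{On the relation to circuit complexity.}
Lemma~\ref{lem:hard} is a counting argument in the manner of Shannon \cite{Shannon}. Lemma~\ref{lem:chain} is an analogue of the theorem of Galbiati and Fischer \cite{GF} that monotone circuits save nothing by jointly computing functions of disjoint variables. For general circuits this fails \cite{Paul}. Our lemma has to allow for negation through attacks, cyclic rules and new assumptions. The idea that three-valued evaluation forces monotone behaviour, even when negation is available, comes from the work of Ikenmeyer et al.\ on hazard-free circuits \cite{IKLLMS}.

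\section{Conclusion}
Totally ordered priorities can be translated out of flat $\ABAd$, but they let one set of rules do the work of $k$ sets. For $k\le N/\log N$, and for flat targets that are faithful for complete, grounded or preferred semantics, we determined this saving up to a constant factor. We close with three observations.

\smallskip\noindent
(1) Under these conditions, values and size trade off inversely. In the worst case, dividing the number of values by $q$ multiplies the size by $\Theta(q)$.

\smallskip\noindent
(2) The factor $k$ is a cost of flatness and of the semantics. It disappears with one derivable assumption, and is at most logarithmic under stable semantics. Reverse defeat can be exponentially more costly to remove into a flat $\s{comp}$-faithful target, even under contraposition.

\smallskip\noindent
(3) Several cases remain open. We have no lower bound for naive semantics, or for translations that represent one preferred extension by several. For $k$ between $N/\log N$ and $N$, our bounds differ by a factor of at most $O(\log N)$. It would also be useful to replace the function of Lemma~\ref{lem:hard} by an explicit one.

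\end{document}
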